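# Fast sampling of $L_q$ ($0<q\le1$) image priors: a dimension-free convergence rate for the half-quadratic sampler

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparsity; $L_q$ regularization; Hyper-Laplacian prior; Half-quadratic method; Gibbs sampler; Relative entropy; Gradient Gibbs measure

## Abstract

Non-convex $L_q$ image restoration rests on the hyper-Laplacian prior, whose density is proportional to $\exp(-\sum_{e=1}^m|A_ex|^q)$ on $\mathbb R^N$. We study its half-quadratic sampler, which alternates between drawing independent weights and solving one linear system. For $0<q\le1$ and any filters $A_e$ that make the prior proper, we prove that each sweep multiplies the relative entropy to the prior by at most $2/(2+q)$. This factor is $3/4$ for $L_{2/3}$ and $4/5$ for $L_{1/2}$, whatever the image size and the conditioning of the filters. From the zero image, $O_q(\log(2mN/\varepsilon))$ sweeps give total variation error $\varepsilon$, and logarithmic growth cannot be avoided in general. We deduce a randomized polynomial-time approximation scheme, in exact arithmetic, for the normalizing constant. We also prove that for $0<q<1$ the nearest-neighbor prior on $\mathbb Z^d$, $d\ge2$, has exactly one translation-invariant gradient Gibbs measure of finite energy. The rate survives multiplication of the prior by an even log-concave factor. It does not extend to posteriors with arbitrary data, for which we prove that the sampler can be exponentially slow when $q<1$.

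## 1. Introduction

Derivative filters applied to natural images give heavy-tailed responses. A standard model for this fact is the hyper-Laplacian prior

$$\pi(x)=\frac1Z\exp\Big(-\sum_{e=1}^m|A_ex|^q\Big),\qquad x\in\mathbb R^N, \tag{1.1}$$

where $x$ is the image and $A_ex$ is one filter response. Krishnan and Fergus [2] based a fast deconvolution method on it. Cao, Sun and Xu [1] accelerated that method by closed-form thresholding formulas for $q=\frac12,\frac23$, and found that $q=\frac23$ restored their test images best.

These methods use (1.1) only as a penalty. To judge it as a model of images, one must draw samples from it. To compare exponents or filters by likelihood, one must also know $Z$. Both tasks are commonly regarded as hard, and filter learning has relied on approximate training rules or on bounds for $Z$ [3,4]. For $q<1$ the density is not log-concave, and its level sets are star-shaped bodies with many cusps. The algorithm of [5] for star-shaped bodies requires a kernel of substantial volume, whereas the kernel of an $L_q$ ball in dimension at least two is a point.

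In practice one uses a randomized form of the multiplicative half-quadratic method [6]. The function $e^{-|t|^q}$ is a mixture of Gaussians [7], so one may draw the mixing weights and the image in turn. This sampler and its relatives perform well in imaging and statistics [8–11].

The existing theory does not explain this for (1.1). For the Bayesian lasso, where $q=1$, geometric ergodicity [12] and polynomial mixing bounds [13] are known; those results allow data. Decomposition bounds for mixture targets appear in [14]. Ascolani, Lavenant and Zanella [15] proved entropy contraction for Gibbs samplers with strongly log-concave targets, at a rate governed by the condition number. This leaves open whether non-convexity, overlapping filters or poor conditioning can slow the sampler for (1.1).

We show that none of them can. Our contributions are the following.

- For $0<q\le1$ and every proper prior (1.1), one sweep contracts relative entropy by the factor $2/(2+q)$ (Theorem 3.4). A logarithmic number of sweeps therefore suffices (Theorem 3.5). An even convex term may be added to the energy.
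- For $0<q\le1$, the constant $Z$ can be estimated with relative error $\varepsilon$ in $O_q(N\varepsilon^{-2}\log^3(2mN/\varepsilon))$ sweeps (Theorem 4.1). This also gives the volume of any central section of an $L_q$ ball.
- For $0<q<1$ and $d\ge2$, the nearest-neighbor prior on $\mathbb Z^d$ has a unique translation-invariant gradient Gibbs measure of finite energy (Theorem 4.3).
- The logarithm is necessary in general. Evenness cannot be dropped when $q<1$, since a data term can trap the sampler for an exponentially long time (Propositions 4.4 and 4.5).

To our knowledge, the first three results are new. Uniqueness at a given slope is known for convex potentials [16,17] and for certain perturbations of them [18], and it can fail for mixtures of two Gaussians [19]. Recent work on non-smooth or non-convex potentials establishes localization [20] and Gaussian scaling limits [21,22].

The proof combines two known convexity properties, one of stable laws [23] and one of Gaussian integrals [24]. Convexity in the mixing weights was used earlier by Brydges and Spencer [25], and for $L_q$ densities by Eskenazis, Nayar and Tkocz [26]. With a general log-concave sampler it would lead to a polynomial number of steps. We take the use of triangular transport for Gibbs samplers from [15], and the tangent inequality followed by integration by parts from [27]. The new step is to compare the current weights with two other sets of weights, one transported toward equilibrium and one moved in the opposite direction. All dependence on the filters then cancels.

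Section 2 describes the model and the sampler. Section 3 establishes the rate. Section 4 gives the applications and the two lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Image priors based on non-convex regularization

### 2.1. Formulation

Fix $0<q\le1$ and put $\alpha=q/2$. Let $A_1,\dots,A_m$ be real matrices with $N$ columns and any numbers of rows. With $|\cdot|$ the Euclidean norm, write

$$t_e=t_e(x)=|A_ex|,\qquad R(x)=\sum_{e=1}^m t_e^q .$$

We consider

$$\pi(x)=Z^{-1}e^{-H(x)-R(x)},\qquad Z=\int_{\mathbb R^N}e^{-H-R}\,dx. \tag{2.1}$$

Except in Proposition 4.5, we assume that **$H:\mathbb R^N\to(-\infty,\infty]$ is convex, lower semicontinuous, even and finite near the origin, and that $Z<\infty$.**

The prior of [1,2] is the case in which $H=0$, the $A_e$ are horizontal and vertical differences, and $x$ ranges over images of mean zero. Regularization weights are absorbed in the $A_e$. Matrices with several rows cover isotropic and color penalties. The term $H$ can impose bounds on the gray levels, measured from mid-gray.

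We have $H(cx)\ge H(x)$ for $c\ge1$. The substitution $x\mapsto2^{1/q}x$ therefore gives

$$\mathbb E_\pi e^{R/2}\le2^{N/q}. \tag{2.2}$$

Relative entropy is denoted by $D(\mu\|\pi)=\int\log(d\mu/d\pi)\,d\mu$. We use its chain rule, its convexity, its lower semicontinuity, and the fact that Markov kernels do not increase it. Pinsker's inequality states that $\|\mu-\pi\|_{\rm TV}^2\le D(\mu\|\pi)/2$. Constants $C_q$ depend only on $q$.

### 2.2. Half-quadratic sampling algorithm

Let $\rho$ be the positive $\alpha$-stable law, defined by

$$e^{-t^q}=\int_0^\infty e^{-\omega t^2}\rho(d\omega),\qquad t\ge0. \tag{2.3}$$

Then $\pi$ is the $x$-marginal of the joint law

$$Z^{-1}\exp\Big(-H(x)-\sum_e\omega_et_e^2\Big)\,dx\,\rho^{\otimes m}(d\omega). \tag{2.4}$$

For $\omega\in(0,\infty)^m$ set

$$G(\omega)=-\log\int\exp\Big(-H(x)-\sum_e\omega_et_e^2\Big)dx .$$

This is finite because $t^q-\omega_et^2$ is bounded above. The marginal law of the weights is $\hat\pi=Z^{-1}e^{-G}\rho^{\otimes m}$. The sampler alternates between the two conditional laws of (2.4).

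#### 2.2.1. $\omega$-Subproblem

Given $x$, the weights are independent, with laws

$$e^{t_e^q-\omega_et_e^2}\rho(d\omega_e). \tag{2.5}$$

These exponentially tilted stable laws can be sampled exactly in uniformly bounded expected time [28]. Like the thresholding step of [1], this step treats each filter response separately.

#### 2.2.2. $x$-Subproblem

Given $\omega$, the image has the log-concave density

$$\pi_\omega(x)=\exp\Big(G(\omega)-H(x)-\sum_e\omega_et_e^2\Big). \tag{2.6}$$

If $H(x)=\frac12x^TQx$ with $Q\succeq0$, this is a centered Gaussian with precision $M_\omega=Q+2\sum_e\omega_eA_e^TA_e$. As in [8,9], it is sampled by solving

$$M_\omega x=Q^{1/2}g_0+\sum_e\sqrt{2\omega_e}\,A_e^Tg_e ,$$

where the $g_e$ are independent standard Gaussian vectors. For the prior of [1,2] this is a graph Laplacian system. Throughout, both steps are assumed to be performed exactly.

> **Algorithm 1. Half-quadratic sampler**
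>
> **Input:** $A_1,\dots,A_m$; $H$; $q$; initial image $x^0$; number of sweeps $k$.
>
> **for** $j=1$ to $k$ **do**
>
> $\quad$ $\omega$-subproblem: draw $\omega$ from (2.5) with $t_e=|A_ex^{j-1}|$.
>
> $\quad$ $x$-subproblem: draw $x^j$ from (2.6).
>
> **Output:** $x^k$.

If the current image has law $\mu$, we write $\hat\mu$ for the law of the weights drawn from it, and $\mu P$ for the law of the next image.

## 3. A dimension-free convergence rate

### 3.1. The entropy inequality

We begin with two convexity properties, Lemmas 3.1 and 3.2. They yield the key inequality, Lemma 3.3, from which Theorem 3.4 follows.

**Lemma 3.1.** *If $\omega$ has law $\rho$, then $\xi=\omega^{-\alpha}$ has a density $e^{-V(\xi)}$, where $V$ is smooth and convex on $[0,\infty)$. Moreover $e^{-V(\xi)}\le C_qe^{-\xi}$, and $|V'|$ grows at most polynomially.*

**Proof.** The law of $\xi$ is the Mittag-Leffler distribution of index $\alpha$. Its density is the restriction of an entire function, is positive on $[0,\infty)$, and satisfies $V(\xi)\sim c_\alpha\xi^{1/(1-\alpha)}$ at infinity with $c_\alpha>0$ [29, Chapter 2]. Ferreira and Simon [23] proved that this density is log-concave if and only if $\alpha\le\alpha_*=0.7716\ldots$, and here $\alpha\le\frac12$. Convexity gives $V'(0)\le V'(\xi)\le V(\xi+1)-V(\xi)$. $\square$

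For $q=1$ the density is a half-Gaussian. For $q=\frac23$ it is the Airy density $3^{2/3}\mathrm{Ai}(3^{-1/3}\xi)$.

**Lemma 3.2** (see [24]). *The function $G$ is convex in $(\log\omega_1,\dots,\log\omega_m)$.*

**Proof.** For quadratic $H$, we have $G=\frac12\log\det M_\omega+\text{const}$. By the Cauchy–Binet formula, $\det M_\omega$ is a polynomial in $\omega$ with nonnegative coefficients. The claim follows from Hölder's inequality.

For general $H$ we use an inequality of Cordero-Erausquin, Fradelizi and Maurey [24]. If a probability density $e^{-U}$ satisfies $\nabla^2U\succeq M\succ0$, and a smooth square-integrable $f$ satisfies $\mathbb E\nabla f=0$, then

$$\operatorname{Var}f\le\tfrac12\,\mathbb E\,\nabla f^TM^{-1}\nabla f .$$

First let $H=H_0+\frac\delta2|x|^2$, with $\delta>0$ and $H_0$ smooth, even and convex. Fix $c\in\mathbb R^m$. Apply the inequality to $\pi_\omega$, with $M=\delta I+2\sum_e\omega_eA_e^TA_e$ and $f=\sum_ec_e\omega_et_e^2$. Evenness gives $\mathbb E\nabla f=0$. The Cauchy–Schwarz inequality gives $\nabla f^TM^{-1}\nabla f\le2\sum_ec_e^2\omega_et_e^2$. Hence

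$$\frac{d^2}{ds^2}G\big((\omega_ee^{sc_e})_e\big)\Big|_{s=0}=\mathbb E\sum_ec_e^2\omega_et_e^2-\operatorname{Var}f\ge0 .$$

In general, take for $H_0$ evenly mollified Moreau envelopes of $H$. Pass to the limit by dominated convergence with $\delta$ fixed, and then let $\delta\downarrow0$ by monotone convergence. Pointwise limits preserve convexity. $\square$

**Lemma 3.3.** *For every probability measure $\mu$ on $\mathbb R^N$,*

$$(1+\alpha)\,D(\hat\mu\|\hat\pi)\le D(\mu\|\pi). \tag{3.1}$$

**Proof.** See Appendix A. $\square$

**Theorem 3.4.** *Let $0<q\le1$, and let $\pi$ satisfy the assumptions of Section 2.1. For every probability measure $\mu$,*

$$D(\mu P\|\pi)\le\frac{2}{2+q}\,D(\mu\|\pi). \tag{3.2}$$

**Proof.** The $x$-step is a Markov kernel that sends $\hat\mu$ to $\mu P$ and $\hat\pi$ to $\pi$. Thus $D(\mu P\|\pi)\le D(\hat\mu\|\hat\pi)$, and Lemma 3.3 applies. $\square$

### 3.2. The number of sweeps

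A fixed initial image has infinite relative entropy. One sweep makes it finite, with a bound that again involves no condition number.

**Theorem 3.5.** *Under the assumptions of Theorem 3.4, let $\mu_k$ be the law of $x^k$ for a fixed $x^0$, and put*

$$B=R(x^0)+2+\frac Nq\log\frac{22\,mN}{q}.$$

*Then $D(\mu_k\|\pi)\le(2/(2+q))^{k-1}B$ for $k\ge1$. In particular, for $0<\varepsilon<1$ we have $\|\mu_k-\pi\|_{\rm TV}\le\varepsilon$ whenever*

$$k\ge1+\frac{\log(B/(2\varepsilon^2))}{\log(1+q/2)} .$$

**Proof.** Let $\nu$ be the law of the first weights. By Theorem 3.4 and Pinsker's inequality, it suffices to prove $D(\nu\|\hat\pi)\le B$. From (2.5),

$$\log\frac{d\nu}{d\hat\pi}(\omega)\le R(x^0)+G(\omega)+\log Z. \tag{3.3}$$

By (2.2) and Jensen's inequality, $\mathbb E_\pi R\le2N/q$. Hence $\pi(R\le4N/q)\ge\frac12$. Put $w=\max(1,\omega_1,\dots,\omega_m)$ and $s=w(4N/q)^{2/q}\ge1$. Substitute $x\mapsto x/\sqrt s$ in the definition of $G$ and use $\sum_et_e^2\le R^{2/q}$. This gives

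$$e^{-G(\omega)}\ge s^{-N/2}Z\,\mathbb E_\pi e^{-wR^{2/q}/s}\ge\frac{s^{-N/2}Z}{2e}.$$

Therefore

$$G(\omega)+\log Z\le2+\frac Nq\log\frac{4N}q+\frac N2\log w. \tag{3.4}$$

The density in (2.5) is nonincreasing in $\omega_e$. For $a>0$ it follows from this and (2.3) that

$$\nu(\omega_e>a)\le\rho((a,\infty))\le\frac{1-e^{-a^{-\alpha}}}{1-e^{-1}}\le2a^{-\alpha}.$$

Consequently

$$\mathbb E_\nu\log w\le\int_0^\infty\min(1,2me^{-\alpha u})\,du=\frac{1+\log(2m)}\alpha .$$

Combine this with (3.3), (3.4) and $8e<22$. $\square$

For example, take the $L_{2/3}$ prior of [1] on a $1000\times1000$ image, with any regularization weight. Starting from $x^0=0$, the theorem guarantees total variation error at most $0.01$ after 93 sweeps.

## 4. Applications and limits

### 4.1. The normalizing constant

**Theorem 4.1.** *Let $0<q\le1$, $H=0$, $\sum_eA_e^TA_e\succ0$ and $0<\varepsilon<1$. There is a randomized algorithm that returns $\tilde Z$ with $\mathbb P(|\tilde Z/Z-1|\le\varepsilon)\ge\frac34$. It evaluates one determinant and performs*

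$$O_q\big(N\varepsilon^{-2}\log^3(2mN/\varepsilon)\big)$$

*sweeps of Algorithm 1, each with a Gaussian $x$-step.*

**Proof.** See Appendix B. $\square$

Thus the likelihood of a sharp image under (1.1) can be approximated with polynomially many arithmetic operations, for each fixed $q$ and any filter bank. By homogeneity, $Z=\Gamma(1+N/q)\operatorname{vol}\{R\le1\}$. The same algorithm therefore approximates the volume of $\{x:\sum_e|A_ex|^q\le1\}$.

### 4.2. Uniqueness on the infinite lattice

The contraction has a static consequence. A law with small relative entropy per filter must have nearly the same filter responses as the prior.

**Lemma 4.2.** *Let $H=0$, and let each $A_e$ be a single row. Then $\mathbb E_\pi t_e^2\le C_q$ for every $e$. If $D(\mu\|\pi)\le\delta m$ with $0<\delta\le1$, there is a coupling of $x\sim\mu$ and $x'\sim\pi$ such that*

$$\frac1m\sum_e\mathbb E\min\big(1,|A_ex-A_ex'|\big)\le C_q\,\delta^{1/4}. \tag{4.1}$$

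**Proof.** See Appendix C. $\square$

Consider random functions $\phi:\mathbb Z^d\to\mathbb R$ modulo additive constants, and write $\nabla_e\phi$ for the difference along a nearest-neighbor edge $e$. Their law is a *gradient Gibbs measure* for $|t|^q$ if, for each finite set $\Lambda$, the conditional density of the values in $\Lambda$ given those outside is proportional to

$$\exp\Big(-\sum_{e\cap\Lambda\ne\emptyset}|\nabla_e\phi|^q\Big).$$

The law has *finite energy* if $\mathbb E|\nabla_e\phi|^q<\infty$ for all $e$.

**Theorem 4.3.** *Let $0<q<1$ and $d\ge2$. There is exactly one translation-invariant gradient Gibbs measure of finite energy for $|t|^q$ on $\mathbb Z^d$. Its gradients have mean zero and finite variance.*

**Proof.** See Appendix C. $\square$

No slope is prescribed in this statement. In particular, there is no such measure with nonzero slope.

### 4.3. Two lower bounds

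The order of growth in Theorem 3.5 is optimal.

**Proposition 4.4.** *Let $0<q\le1$, $H=0$, $m=N$, $A_ex=x_e$ and $x^0=0$. There is $c_q>0$ such that $\|\mu_k-\pi\|_{\rm TV}\to1$ as $N\to\infty$, uniformly for $k\le c_q\log N$.*

**Proof.** See Appendix D. $\square$

We next add data. Let $K$ be a blur matrix, let $A$ be the stack of the $A_e$, and assume $\ker K\cap\ker A=\{0\}$. For $\lambda>0$ consider the deconvolution energy

$$E(x)=\frac\lambda2|Kx-y|^2+R(x).$$

For $h\ge1$, the posterior with data $hy$ and fidelity weight $\lambda h^{q-2}$ has density proportional to $\exp(-h^qE(x/h))$. It has the form (2.1) with $H(x)=\frac12\lambda h^{q-2}|Kx-hy|^2$. Algorithm 1 is still defined, but $H$ need not be even.

**Proposition 4.5.** *Let $0<q<1$. Fix $A,K,y,\lambda$ as above, with $\min E<\min_{\ker A}E$. There is $c>0$ such that, for all sufficiently large $h$, the law of Algorithm 1 started at $0$ is at total variation distance at least $\frac12$ from this posterior for all $k\le e^{ch^q}$.*

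**Proof.** See Appendix D. $\square$

For difference filters, the hypothesis says that no minimizer of $E$ is a constant image. For the scalar problem of [1], it says that the datum lies strictly beyond the threshold of the thresholding formula.

## 5. Conclusion and future work

For every proper hyper-Laplacian prior with $0<q\le1$, the half-quadratic sampler converges globally at a rate that depends only on $q$. This gives efficient sampling and normalization for arbitrary filter banks. For the nearest-neighbor prior with $q<1$, it also gives uniqueness of the translation-invariant state of finite energy.

These results do not cover posterior sampling with general data, nor the deterministic splitting algorithm of [1]. Proposition 4.5 shows that a comparable rate for posteriors must restrict the data or the starting image. Data generated by the model itself are a natural case to study next. We also leave open the best constant in (3.2).

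## Appendix A. The proof of Lemma 3.3

**Step 1. Reduction.** We may assume $D(\mu\|\pi)<\infty$. Let $f=d\mu/d\pi$, and let $\mu^{(n)}$ have density proportional to $\min(f,n)$. Then $D(\mu^{(n)}\|\pi)\to D(\mu\|\pi)$ by dominated convergence. The corresponding laws of the weights converge to $\hat\mu$ in total variation. By lower semicontinuity, it suffices to treat bounded $f$.

We describe the weights by the coordinates $\xi_e=\omega_e^{-\alpha}$. Given $x$, they are independent with densities $p_{t_e}$, where

$$p_t(s)=\exp\big(t^q-s^{-1/\alpha}t^2-V(s)\big),\qquad s>0 .$$

Write $\hat\mu(\xi)$ and $\hat\pi(\xi)$ for the two densities of the weights in these coordinates. Then

$$\hat\pi(\xi)=Z^{-1}\exp\Big(-G(\omega)-\sum_eV(\xi_e)\Big),\qquad\hat\mu\le\|f\|_\infty\,\hat\pi. \tag{A.1}$$

Lemma 3.1 gives $\mathbb P(\xi_e>s\mid x)\le C_qe^{t_e^q-s}$. Together with (2.2), this shows that $\hat\pi$, and hence $\hat\mu$, has moments of all orders.

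Below, $\mathbb E$ refers to the pair $(x,\xi)$ obtained by drawing $x\sim\mu$ and then the weights.

**Step 2. Transport.** The marginal density of $(\xi_1,\dots,\xi_e)$ under $\hat\mu$ is $\int\prod_{j\le e}p_{t_j(x)}(\xi_j)\,\mu(dx)$. It is positive and continuous, because $p_t(s)$ is bounded uniformly in $t$ when $s$ lies in a compact subset of $(0,\infty)$. The same holds for $\hat\pi$.

Let $T$ be the Knothe–Rosenblatt map from $\hat\mu$ to $\hat\pi$. Its component $T_e$ depends only on $\xi_1,\dots,\xi_e$. As a function of $\xi_e$, it is the increasing map that sends the conditional law under $\hat\mu$, given $\xi_1,\dots,\xi_{e-1}$, to the conditional law under $\hat\pi$, given $T_1,\dots,T_{e-1}$. It is therefore a $C^1$ increasing bijection of $(0,\infty)$ in that variable. Multiplying the one-dimensional change-of-variable formulas gives

$$\hat\mu(\xi)=\hat\pi(T(\xi))\prod_e\partial_eT_e(\xi). \tag{A.2}$$

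**Step 3. A pointwise inequality.** Define two further sets of weights, both functions of $\xi$ alone:

$$\omega_e^-=T_e^{-1/\alpha},\qquad\omega_e^+=\omega_e\,\frac{T_e}{\xi_e}.$$

They satisfy $(\omega_e^-)^\alpha\,\omega_e^+=\omega_e^{1+\alpha}$. Lemma 3.2 thus gives $(1+\alpha)G(\omega)\le\alpha G(\omega^-)+G(\omega^+)$, that is,

$$G(\omega)-G(\omega^-)\le\frac1\alpha\big(G(\omega^+)-G(\omega)\big). \tag{A.3}$$

By (A.1) and (A.2),

$$\log\frac{\hat\mu(\xi)}{\hat\pi(\xi)}=G(\omega)-G(\omega^-)+\sum_e\big[V(\xi_e)-V(T_e)+\log\partial_eT_e\big].$$

We bound the right side using (A.3), the convexity of $V$, and $\log a\le a-1$. Put

$$\Delta_e=\partial_eT_e-1-V'(\xi_e)(T_e-\xi_e)+\frac1\alpha(\omega_e^+-\omega_e)t_e^2 .$$

For every $x$ with $H(x)<\infty$, formula (2.6) then gives

$$
\begin{aligned}
\alpha\log\frac{\hat\mu(\xi)}{\hat\pi(\xi)}
&\le G(\omega^+)-G(\omega)-\sum_e(\omega_e^+-\omega_e)t_e^2+\alpha\sum_e\Delta_e\\
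&=\log\frac{\pi_{\omega^+}(x)}{\pi_\omega(x)}+\alpha\sum_e\Delta_e .
\end{aligned}\tag{A.4}
$$

**Step 4. Each $\Delta_e$ is integrable and has mean zero.** Condition on $x$ and $\xi_1,\dots,\xi_{e-1}$. Then $\xi_e$ has density $p=p_{t_e}$. Let $g$ be either $T_e$ or $\xi_e$, regarded as a function of $\xi_e$. Differentiation gives

$$(gp)'=\Big(g'+\frac{g\,\omega_et_e^2}{\alpha\,\xi_e}-V'(\xi_e)\,g\Big)p. \tag{A.5}$$

Both $\xi$ and $T(\xi)$ have moments of all orders. Hence $\mathbb E[(1+|V'(\xi_e)|)g]<\infty$, and the corresponding conditional expectation is finite almost surely.

At zero, $gp\to0$ because $g\to0$ and $p$ is bounded. Since $gp$ is integrable, it also tends to zero along some sequence tending to infinity. Integrate (A.5) and pass to these limits. The first two terms in parentheses are nonnegative, so monotone convergence applies to them. Taking expectations yields

$$\mathbb E\Big[g'+\frac{g\,\omega_et_e^2}{\alpha\,\xi_e}\Big]=\mathbb E\big[V'(\xi_e)g\big]<\infty .$$

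Subtracting the identity for $g=\xi_e$ from the one for $g=T_e$ proves the claim.

**Step 5. Conclusion.** Let $\mu(x\mid\xi)$ be the conditional density of $x$ given $\xi$. The law of $(x,\xi)$ has density $f(x)$ with respect to (2.4). Thus

$$f(x)=\frac{\hat\mu(\xi)}{\hat\pi(\xi)}\cdot\frac{\mu(x\mid\xi)}{\pi_\omega(x)} .$$

Insert this in (A.4) and use $\log a\le a-1$ once more. Almost surely,

$$(1+\alpha)\log\frac{\hat\mu(\xi)}{\hat\pi(\xi)}\le\log f(x)+\Big(\frac{\pi_{\omega^+}(x)}{\mu(x\mid\xi)}-1\Big)+\alpha\sum_e\Delta_e .$$

Given $\xi$, the function $\pi_{\omega^+}$ is a fixed probability density. The term in parentheses therefore has expectation at most zero. Taking expectations and using Step 4 gives (3.1). $\square$

## Appendix B. The proof of Theorem 4.1

We use annealing, with a schedule of the type introduced in [30]. Put $S(x)=\sum_et_e^2$ and

$$Z(s)=\int e^{-sS-R}dx,\qquad Z_{\rm G}(s)=\int e^{-sS}dx .$$

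The Gaussian integral $Z_{\rm G}(s)$ is explicit in terms of $\det\sum_eA_e^TA_e$. Scaling $x$ gives

$$Z(cs)\ge c^{-N/2}Z(s),\qquad c\ge1. \tag{B.1}$$

We claim that $\log Z(s)$ is concave in $\log s$. Apply Lemma 3.2 with one additional matrix, the stack of all the $A_e$, carrying the weight $s$. The resulting function $G(s,\omega)$ is convex in $(\log s,\log\omega)$ and nondecreasing in each $\omega_e$. Since $\log\omega_e=-\alpha^{-1}\log\xi_e$ is convex, $G$ is convex in $(\log s,\xi)$. Now

$$Z(s)=\int\exp\Big(-G(s,\omega)-\sum_eV(\xi_e)\Big)d\xi ,$$

and marginals of log-concave functions are log-concave by Prékopa's theorem. This proves the claim.

By $S\le R^{2/q}$ and (2.2), we have $\mathbb E_\pi S\le C_qN^{2/q}$. Under the Gaussian density proportional to $e^{-sS}$, the mean of $S$ is $N/(2s)$. Hence

$$1-C_qN^{2/q}s\le\frac{Z(s)}Z\le1,\qquad1-m\Big(\frac N{2s}\Big)^{q/2}\le\frac{Z(s)}{Z_{\rm G}(s)}\le1 .$$

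Let $\eta=N^{-1/2}$ and $s_j=s_0(1+\eta)^j$. Choose $s_0$ so that the first ratio is at least $1-\varepsilon/8$, and $J$ so that the second is at least $1-\varepsilon/8$ at $s_J$. This is possible with $J=O_q(\sqrt N\log(2mN/\varepsilon))$.

For $0\le j<J$, draw $x$ from (2.1) with $H=s_jS$, and set $Y_j=e^{-\eta s_jS(x)}$. Then $\mathbb EY_j=Z(s_{j+1})/Z(s_j)$. Concavity and (B.1) give

$$\frac{\mathbb EY_j^2}{(\mathbb EY_j)^2}=\frac{Z((1+2\eta)s_j)\,Z(s_j)}{Z((1+\eta)s_j)^2}\le\frac{Z((1+2\eta)s_j)}{Z((1+\eta)^2s_j)}\le(1+\eta^2)^{N/2}<2 .$$

At each stage, independently, average $n=\lceil256J/\varepsilon^2\rceil$ copies of $Y_j$. Let $W$ be the product of these averages. It has mean $Z(s_J)/Z(s_0)$ and relative variance at most $(1+1/n)^J-1\le2J/n$. By Chebyshev's inequality, its relative error is at most $\varepsilon/4$ with probability at least $\frac78$. On that event, $\tilde Z=Z_{\rm G}(s_J)/W$ has relative error at most $\varepsilon$.

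Finally, replace each exact sample by an independent run of Algorithm 1 from $0$, with total variation error at most $1/(8nJ)$. This lowers the success probability by at most $\frac18$. By Theorem 3.5, each of the $nJ$ runs takes $O_q(\log(2mN/\varepsilon))$ sweeps. $\square$

## Appendix C. The proofs of Lemma 4.2 and Theorem 4.3

We use two classical transport inequalities.

- **Marton [31].** Let $W(\nu,\nu')$ be the least expected number of differing coordinates over all couplings of $\nu$ and $\nu'$. If $\nu'$ is a product measure on $m$ coordinates, then $W(\nu,\nu')\le\sqrt{mD(\nu\|\nu')/2}$.
- **Talagrand [32].** If $\gamma$ is Gaussian with precision $M$, there is a coupling of $x\sim\mu$ and $\tilde x\sim\gamma$ with $\mathbb E(x-\tilde x)^TM(x-\tilde x)\le2D(\mu\|\gamma)$.

**Proof of Lemma 4.2.** *Moments.* The determinant of $M_\omega$ is affine in $\omega_e$, with nonnegative coefficients. Under $\hat\pi$, the conditional law of $\omega_e$ given the other weights is therefore proportional to $(a+b\omega_e)^{-1/2}\rho(d\omega_e)$, where $a,b\ge0$. Its density relative to $\omega_e^{-1/2}\rho(d\omega_e)$ is nondecreasing. Consequently

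$$\mathbb E_{\hat\pi}\,\omega_e^{-1}\le\frac{\int\omega^{-3/2}d\rho}{\int\omega^{-1/2}d\rho}=C_q, \tag{C.1}$$

which is finite by Lemma 3.1. Also $\mathbb E_{\pi_\omega}t_e^2=A_eM_\omega^{-1}A_e^T\le1/(2\omega_e)$. This proves the first assertion.

*Coupling the weights.* Run the sampler from $\mu$, and let $\nu_0=\hat\mu,\nu_1,\dots$ be the successive laws of the weights. By Lemma 3.3 and Theorem 3.4,

$$D(\nu_k\|\hat\pi)\le(1+\alpha)^{-k}\delta m .$$

The joint law $\nu_k(d\omega)\pi_\omega(dx)$ has relative entropy $D(\nu_k\|\hat\pi)$ with respect to (2.4). By the chain rule, this bounds the mean relative entropy of its conditional law of $\omega$ given $x$, with respect to the product law (2.5). Averaging (2.5) over this $x$ gives $\nu_{k+1}$. Marton's inequality, applied given $x$, and Jensen's inequality yield

$$W(\nu_k,\nu_{k+1})\le\sqrt{mD(\nu_k\|\hat\pi)/2}.$$

Moreover $W(\nu_k,\hat\pi)\le m\|\nu_k-\hat\pi\|_{\rm TV}\to0$. Summing over $k$, we obtain a coupling of $\omega\sim\hat\mu$ and $\omega'\sim\hat\pi$ whose disagreement set $\mathcal D$ satisfies

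$$\mathbb E|\mathcal D|\le C_q\,m\sqrt\delta. \tag{C.2}$$

*Coupling the images.* Draw $x\sim\mu$ and then $\omega$ from (2.5). The chain rule gives $\mathbb E\,D(\mu(\cdot\mid\omega)\|\pi_\omega)\le\delta m$. By Talagrand's inequality, there is an image $\tilde x$ with conditional law $\pi_\omega$ such that

$$\mathbb E\sum_e\omega_e|A_e(x-\tilde x)|^2\le\delta m. \tag{C.3}$$

Given $(\omega,\omega')$, let $\omega''$ be their coordinatewise maximum. Draw $x''\sim\pi_{\omega''}$ and independent centered Gaussians $\zeta,\zeta'$ with covariances $M_\omega^{-1}-M_{\omega''}^{-1}$ and $M_{\omega'}^{-1}-M_{\omega''}^{-1}$. Then $\tilde x=x''+\zeta$ and $x'=x''+\zeta'$ have conditional laws $\pi_\omega$ and $\pi_{\omega'}$. In particular $x'\sim\pi$. We glue this construction to the preceding one along $(\omega,\tilde x)$.

The matrix $I-M_\omega^{1/2}M_{\omega''}^{-1}M_\omega^{1/2}$ has eigenvalues in $[0,1]$ and rank at most $|\mathcal D|$. Its trace is the conditional mean of $\zeta^TM_\omega\zeta$. Thus

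$$\mathbb E\sum_e\omega_e|A_e\zeta|^2\le\tfrac12\mathbb E|\mathcal D| ,$$

and the same bound holds for $(\omega',\zeta')$. Since $x-x'=(x-\tilde x)+\zeta-\zeta'$, (C.2) and (C.3) give

$$\mathbb E\sum_{e\notin\mathcal D}\omega'_e|A_e(x-x')|^2\le C_q\,m\sqrt\delta .$$

By Cauchy–Schwarz and (C.1), $\mathbb E\sum_{e\notin\mathcal D}|A_e(x-x')|\le C_qm\delta^{1/4}$. The indices in $\mathcal D$ contribute at most $C_q\sqrt\delta$ to (4.1). $\square$

**Proof of Theorem 4.3.** The passage from vanishing entropy per site to uniqueness is in the spirit of [33]. Let $\Lambda_n=\{1,\dots,n\}^d$, and fix $o\in\Lambda_n$. Let $\pi_n$ be the prior (1.1) on functions $x:\Lambda_n\to\mathbb R$ with $x(o)=0$, whose filters are the differences along edges inside $\Lambda_n$. Its gradients have second moments at most $C_q$ by Lemma 4.2.

*Existence.* Extend $x$ to $\mathbb Z^d$ by its value at the nearest point of $\Lambda_n$. Average the law of its gradient over the translations that move a point of $\Lambda_n$ to the origin. These averages are tight. Any weak limit is translation invariant, is symmetric under $\phi\mapsto-\phi$, and has finite second moments.

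The measure $\pi_n$ satisfies the Gibbs condition for each finite set that lies in $\Lambda_n$ together with its neighbors. The conditional kernels depend continuously on the boundary values, by dominated convergence. The Gibbs condition therefore passes to the limit.

*Uniqueness.* Let $\mu$ be any translation-invariant gradient Gibbs measure of finite energy. Let $\mu^{(n)}$ be the law of $x=\phi|_{\Lambda_n}-\phi(o)$. We claim that

$$D(\mu^{(n)}\|\pi_n)=o(n^d). \tag{C.4}$$

Normalize $\phi(0)=0$, condition on $\phi$ outside $\Lambda_n$, and write $c=\phi(o)$. The conditional density of $(c,x)$ is $Y^{-1}e^{-b(c,x)}\pi_n(x)$, where $Y$ is a normalizing constant and

$$b(c,x)=\sum_{u\in\Lambda_n,\ v\notin\Lambda_n,\ u\sim v}|c+x(u)-\phi(v)|^q .$$

Keep a single term of $b$ and integrate over $c$. The conditional density of $x$ relative to $\pi_n$ is then seen to be at most $C_q/Y$. To bound $Y$ from below, restrict to $c\in[0,1]$ and apply Jensen's inequality:

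$$-\log Y\le\sum_{u\in\Lambda_n,\ v\notin\Lambda_n,\ u\sim v}\big(1+\mathbb E_{\pi_n}|x(u)|^q+|\phi(v)|^q\big). \tag{C.5}$$

Summing gradients along a path gives $\mathbb E_{\pi_n}|x(u)|^q=O(n^q)$. Similarly, join $0$ to $v$ by a path of length at most $2dn$. For every $L>0$, subadditivity of $t^q$ gives

$$\mathbb E_\mu|\phi(v)|^q\le(2dnL)^q+2dn\max_e\mathbb E_\mu\big[|\nabla_e\phi|^q;\ |\nabla_e\phi|>L\big].$$

Divide by $n$, let $n\to\infty$, and then let $L\to\infty$. Since $q<1$, we obtain $\mathbb E_\mu|\phi(v)|^q=o(n)$ uniformly over the boundary. The sum in (C.5) has $O(n^{d-1})$ terms. Averaging over the outside values and using convexity of relative entropy proves (C.4).

Let $F$ be a bounded Lipschitz function of finitely many gradients. Let $F_n$ be the average of those translates of $F$ that involve only edges inside $\Lambda_n$. By (C.4) and Lemma 4.2,

$$\mathbb E_\mu F_n-\mathbb E_{\pi_n}F_n\to0 .$$

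Translation invariance gives $\mathbb E_\mu F=\lim_n\mathbb E_{\pi_n}F_n$. The right side does not depend on $\mu$, and these expectations determine $\mu$. $\square$

## Appendix D. The proofs of Propositions 4.4 and 4.5

**Proof of Proposition 4.4.** The coordinates evolve independently. Let $P_1$ and $\pi_1$ be the kernel and the invariant law of one coordinate. Put $f=\mathbf 1_{[-1,1]}-\pi_1([-1,1])$.

The operator $P_1$ is the composition of a conditional expectation with its adjoint. It is therefore self-adjoint and positive semidefinite on $L^2(\pi_1)$. Since $\mathbb E[f\mid\omega]$ is not constant, $\theta=\langle f,P_1f\rangle/\|f\|^2$ is positive.

The law (2.5) is stochastically decreasing in $t$, and the law of $|x|$ given $\omega$ is stochastically decreasing in $\omega$. Hence $P_1^kf$ is a nonincreasing function of $|x|$. Using Jensen's inequality for the spectral measure of $f$, we get

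$$P_1^kf(0)\ge\frac{\langle f,P_1^kf\rangle}{\pi_1([-1,1])}\ge\theta^k\|f\|^2 .$$

The statistic $N^{-1}\sum_ef(x_e)$ has mean $P_1^kf(0)$ under $\mu_k$ and mean zero under $\pi$. Its variance is at most $1/(4N)$ under both. Chebyshev's inequality gives

$$\|\mu_k-\pi\|_{\rm TV}\ge1-\frac{2}{N\theta^{2k}\|f\|^4},$$

which proves the claim. $\square$

**Proof of Proposition 4.5.** Put $F(x)=\frac\lambda2|Kx-y|^2$, and let $x_*$ minimize $F$ on $\ker A$. Then $\nabla F(x_*)=A^Tp$ for some vector $p$. By convexity,

$$F(x)\ge F(x_*)-|p|\,|Ax|. \tag{D.1}$$

For $\delta>0$ set $s=4^{1/q}\delta$ and $L=2\delta^q/s^2$. Note that $1/L$ is a constant multiple of $\delta^{2-q}$. Since $q<1$, we can fix $\delta$ so small that

$$F(x_*)-|p|\delta>\min E,\qquad|p|/L\le\delta/2 .$$

Let $\mathcal U=\{x:|Ax|\le\delta h\}$. By (D.1), $E(x/h)$ exceeds $\min E$ on $\mathcal U$ by a fixed positive amount. Since $E$ is continuous and $e^{-E}$ is integrable, the posterior mass of $\mathcal U$ tends to zero as $h\to\infty$.

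Suppose that the current image lies in $\mathcal U$. By (2.3), $\rho((0,a])\le e^{at^2-t^q}$ for all $a,t>0$. Taking $a=Lh^{q-2}$ and $t=sh$, we obtain from (2.5)

$$\mathbb P(\omega_e\le Lh^{q-2})\le\exp\big(h^q(\delta^q+Ls^2-s^q)\big)=e^{-\delta^qh^q}.$$

Now suppose that all weights exceed $Lh^{q-2}$. The next image is Gaussian with mean $h\bar x$, where $\bar x$ minimizes $F(x)+h^{2-q}\sum_e\omega_e|A_ex|^2$. Comparison with $x_*$ and (D.1) give

$$L|A\bar x|^2\le F(x_*)-F(\bar x)\le|p|\,|A\bar x| .$$

Thus $|A\bar x|\le\delta/2$. The covariance of $Ax$ is at most $h^{2-q}I/(2L)$. By the Gaussian tail bound, the next image leaves $\mathcal U$ with probability at most $Ce^{-c'h^q}$, where $C,c'>0$ do not depend on $h$.

The chain starts in $\mathcal U$. For a sufficiently small $c>0$, a union bound shows that it remains there for $e^{ch^q}$ sweeps with probability tending to one. $\square$
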